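# Leverage Thresholds for Adapting to Heteroscedasticity in Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear regression with a fixed number of coefficients and a deterministic design, when the error variances follow a model of pseudo-dimension $V$ but may be arbitrarily small or large. The standardized errors are independent, with bounded densities and fourth moments. Let $h$ be a known bound on the leverages of the weighted least squares fit that uses the true variances. For symmetric errors with bounded Fisher information, we construct an estimator that is asymptotically equivalent to this fit whenever $Vh\log\log(16n/V)\to0$. For partially linear single-index variance functions with $4\le p\le n$ covariates and a free-knot spline link, and for $h\ge4/n$, this condition with $V=p$ is also necessary for equivalence over all designs, even with normal errors. If the errors may be skewed and have different laws, then $V^3h\log^3n\to0$ is sufficient, and $V^3h\to0$ is necessary for some variance models. The estimators require global optimization.

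**Keywords:** Generalized least squares; Leverage; Minimax lower bound; Oracle property; Partially linear single-index model; Variance function estimation.

## 1 Introduction

We ask when estimated weights are as good as true weights in a heteroscedastic regression. The model is
$$Y_i=z_i^T\beta+\sigma_i\epsilon_i,\qquad i=1,\dots,n,\tag{1}$$
where the $z_i$ are deterministic and span $\mathbb R^q$, $q$ is fixed, and the $\epsilon_i$ are independent with mean 0 and variance 1. Our main example of a variance model is that of Lian, Liang and Carroll (2015),
$$\sigma_i=g\{m_v(x_i^T\theta)+x_i^T\zeta\},\qquad x_i\in\mathbb R^p,\quad|\theta|=1,\quad\theta^T\zeta=0.\tag{2}$$
The link $m_v$ is unknown, and $g(v)$ is $\exp(v)$ or $|v|^a$ with $a>0$ known.

Put $\mathcal I=\sum_iz_iz_i^T/\sigma_i^2$ and $\|b\|_{\mathcal I}^2=b^T\mathcal Ib$. The oracle estimator and its leverages are
$$\hat\beta_{\rm or}=\mathcal I^{-1}\sum_iz_iY_i/\sigma_i^2,\qquad h_i=z_i^T\mathcal I^{-1}z_i/\sigma_i^2 .$$
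An estimator $\hat\beta$ has the *oracle property* if $\|\hat\beta-\hat\beta_{\rm or}\|_{\mathcal I}\to0$ in probability.

This property is the standard justification for estimating weights. Carroll and Ruppert (1982) obtained it for parametric variance functions, and Carroll (1982) and Robinson (1987) for nonparametric ones. Lian et al. (2015) obtained it under (2), with a semiparametric mean. These theorems concern regular designs and variances that stay away from zero. Weighting matters most, however, when some variances are far smaller than others, and both choices of $g$ produce such variances. The oracle needs no condition of this kind: it is asymptotically normal as soon as $\max_ih_i\to0$ (Huber, 1973).

Less is known outside the classical setting. Weights estimated from a few replicates lose efficiency (Neyman and Scott, 1948; Fuller and Rao, 1978) and can cause inconsistency under skewness (Carroll and Cline, 1988). Known weights can give rates faster than $n^{-1/2}$ (Sarantsev, 2026). Das et al. (2023) found nearly optimal rates for Gaussian covariates and $\sigma_i=|x_i^T\zeta|$. Without a variance model the oracle rate is generally unattainable; see Devroye et al. (2023), Compton and Valiant (2024) and, for regression, Compton and Schramm (2026). For Vapnik–Chervonenkis families of densities, ρ-estimation (Baraud et al., 2017) gives Hellinger bounds for any design. Those bounds carry a factor $\log n$ and do not give equivalence to the oracle.

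Our goal is to find the condition under which the oracle property holds for all designs and all ranges of the variances. Let $V$ be the pseudo-dimension of the variance model, let $h$ be a known bound on the $h_i$, and write
$$\ell_V=\log\log(16n/V).$$
We assume throughout that the errors have bounded densities and fourth moments. For symmetric errors with bounded Fisher information, $Vh\ell_V\to0$ suffices. This is exactly the worst-case threshold in model (2) with a spline link. In particular, Huber's condition alone is insufficient even with four covariates, although it misses by only an iterated logarithm. For skewed errors with possibly different laws, the affordable dimension falls from $h^{-1}$ to $h^{-1/3}$, up to logarithmic factors.

Several of our tools are borrowed. The min–max form of the initial estimate follows Audibert and Catoni (2011) and Baraud et al. (2017). The weights are selected by a sandwich-type criterion, as in Young and Shah (2024). The use of residual signs goes back to Kakwani (1967), and our random perturbations serve the purpose of Le Cam's discretization of a preliminary estimate. One lower bound hides a path in a tree, as Arias-Castro et al. (2008) did for signal detection. The other uses the fact that a law without a mean can have several centers; compare Puccetti et al. (2019).

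Section 2 defines the estimators, and Section 3 states the theorems. Section 4 applies them to model (2), and Section 5 discusses their limits. The Appendix contains the assumptions and proofs.

## 2 Estimation Methods

### 2.1 Outline of the Estimation Methods

Unweighted least squares is an unsuitable starting point, because its error can be vastly larger than the standard deviations of the most informative observations. We use three steps.

- Find an initial estimate whose fitted values are accurate relative to the local standard deviations.
- From the absolute residuals, choose weights that maximize an estimate of the information, while limiting the leverage of each observation.
- Alternate between weighted least squares and reweighting, with random perturbations of decreasing size.

### 2.2 Preliminaries

A variance model is represented by its set $\mathcal W\subset(0,\infty)^n$ of inverse variance vectors, which we take to be closed under multiplication by positive constants. Its *pseudo-dimension* is the largest size of an index set $S$ for which there are thresholds $t_i$ such that $\{i\in S:w_i>t_i\}$ runs through all subsets of $S$ as $w$ runs through $\mathcal W$. We suppose that it is at most $V$, where $1\le V\le n$.

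The model may be approximate. We require some $w^*\in\mathcal W$ to satisfy $\max_i|w_i^*\sigma_i^2-1|\le\eta\le1/2$, so that $\eta=0$ for a correct model. Residuals are denoted by $r_i(b)=Y_i-z_i^Tb$.

### 2.3 Initial Estimate of the Mean Function

For two candidates $b$ and $b'$, let $t_i=z_i^T(b'-b)$ and $\tilde w_i=\min\{w_i,(2t_i)^{-2}\}$. Define
$$T(b,b')=\sup_{w\in\mathcal W}\frac12\sum_i\tilde w_i\Big[r_i^2(b)-r_i^2(b')-t_i^2\{\tilde w_ir_i^2(b)\}^{3/2}\Big].\tag{3}$$
This is the largest reduction in a weighted sum of squares that $b'$ achieves over $b$, after a penalty on weights that are too large for the residuals. Put
$$\Upsilon(b)=\sup_{b'\in\mathbb Q^q}\{T(b,b')-T(b',b)\}.$$
The initial estimate $\tilde\beta$ is the first point, in a fixed enumeration of $\mathbb Q^q$, at which $\Upsilon$ is within 1 of its infimum over $\mathbb Q^q$.

### 2.4 Estimation of the Weights

For $w\in\mathcal W$ and a positive definite $q\times q$ matrix $H$, let
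$$w_i^H=\min\{w_i,\ 4h/(z_i^TH^{-1}z_i)\}.$$
Call $(w,H)$ *feasible at $b$* if
$$\sum_i\{2w_i^H-(w_i^H)^2r_i^2(b)\}z_iz_i^T-H\quad\text{is positive definite}.\tag{4}$$
From a fixed dense sequence of pairs, take the first feasible pair for which $\det H$ is at least $1-h$ times its supremum over feasible pairs. Denote the resulting $w^H$ and $H$ by $\hat w(b)$ and $\hat H(b)$. If there is no such pair, use unit weights and the identity matrix. The weights $\hat w(b)$ depend on the responses only through the $|r_i(b)|$.

### 2.5 More Efficient Estimation of the Mean Function

Let $\hat\beta(b)$ be the weighted least squares estimate with weights $\hat w(b)$. The one-step estimator is $\hat\beta(\tilde\beta)$.

For the iterated estimator, put $\hat H=\hat H(\tilde\beta)$, $j_0=\lceil\frac14\log_2(V\ell_V/h)\rceil$ and $\beta_{j_0}=\tilde\beta$. For $j=j_0,\dots,0$, draw $b_j$ uniformly from
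$$\{b:(b-\beta_j)^T\hat H(b-\beta_j)\le4^j\},$$
and set $\beta_{j-1}=\hat\beta(b_j)$. The final estimate is $\hat\beta_{\rm wls}=\beta_{-1}$.

### 2.6 Computing

The procedure uses $\mathcal W$, $V$ and $h$, and no constants of the error laws. Since $h$ need only be an upper bound, it can be chosen conservatively. The optimizations in (3) and (4) are nonconvex, and we make no claim that they can be carried out quickly.

## 3 Asymptotic Results

Everything may change with $n$ except $q$ and the constant $B$ that bounds the error densities, fourth moments and, where assumed, Fisher informations. The limit theorems are therefore uniform over designs, parameters and error laws.

### 3.1 The Initial Estimate

Define $D(\delta)=\sum_i\min\{1,(z_i^T\delta/\sigma_i)^2\}$. Our first result needs neither symmetry nor a leverage condition.

**Theorem 3.1** *Suppose that the errors satisfy Assumption A1 and the variance model satisfies B1–B2 in the Appendix. There is a constant $C$, depending only on $q$ and $B$, such that for all $n$ and $K>0$,*
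$$\operatorname{pr}\{D(\tilde\beta-\beta)>K\}\le C(V\ell_V/K)^{1/3}.$$

### 3.2 Symmetric Errors

**Theorem 3.2** *Suppose that A1–A2 and B1–B3 hold, so that the errors are symmetric with bounded Fisher information and the leverages are at most $h$. If $\eta\to0$ and*
$$Vh\log\log(16n/V)\to0,$$
*then $\|\hat\beta_{\rm wls}-\hat\beta_{\rm or}\|_{\mathcal I}\to0$ in probability. Moreover, in distribution,*
$$\mathcal I^{1/2}(\hat\beta_{\rm wls}-\beta)\to\operatorname{Normal}(0,I_q),\qquad(\hat\beta_{\rm wls}-\beta)^T\hat H(\hat\beta_{\rm wls}-\beta)\to\chi^2_q .$$

The converse holds within model (2), even when only $\theta$ is unknown in the variance function.

**Theorem 3.3** *Let $q=1$ and let the errors be standard normal. In (2), take either $g=\exp$ and $m_v(t)=\min(t,0)$, or $g(v)=|v|^a$ and $m_v(t)=\min\{1,\max(t,0)\}$. There are absolute constants $c>0$ and $n_0$ with the following property.*

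*For $n\ge n_0$, $4\le p\le n$ and $4/n\le h<1$, there are a design, a vector $\zeta$ and a finite set $\Theta$ of indices, all giving leverages at most $h$, such that every estimator satisfies*
$$\max_{\theta\in\Theta}E_{0,\theta}\min\{1,\|\hat\beta-\hat\beta_{\rm or}\|_{\mathcal I}^2\}\ge c\varrho^2,\qquad\sup_{\beta\in\mathbb R,\,\theta\in\Theta}E_{\beta,\theta}\|\hat\beta-\beta\|_{\mathcal I}^2\ge1+c\varrho,$$
*where $\varrho=\min(1,ph\ell_p)$.*

**Remark 1** The iterated logarithm has a simple source. Among $N$ observations, a variance model can select about $(N/V)^V$ subsets. To be overweighted by a power of $N/V$, an observation must have a residual that is small by a power of $N/V$, which has correspondingly small probability. The two logarithms cancel, leaving $O(V)$ misleading observations. This can happen afresh each time $N/V$ is squared.

**Remark 2** The failure can affect the rate. With $p=4$ there are designs with leverages $O(1/\log\log n)$ on which every estimator has $D(\hat\beta-\beta)\ge c\log\log n$ with probability at least $1/3$, for some $(\beta,\theta)$. Thus $h\to0$ does not ensure $\|\hat\beta-\beta\|_{\mathcal I}=O_p(1)$, and the factor $\ell_V$ cannot be removed from Theorem 3.1. The proof is at the end of Section A.6.

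### 3.3 Skewed Errors

**Theorem 3.4** *(a) Suppose that A1 and B1–B3 hold, with no symmetry assumption. If $V^3h\log^3n\to0$ and $\eta^2V\log n\to0$, then*
$$\|\hat\beta(\tilde\beta)-\hat\beta_{\rm or}\|_{\mathcal I}=O_p\{(V^3h\log^3n)^{1/4}+\eta(V\log n)^{1/2}\}.$$

*(b) Let $q=1$, $h\to0$, $n\ge\max(V,4/h)$ and $\liminf V^3h>0$. There are designs and models satisfying B1 for which no estimator has the oracle property uniformly under A1, B2 and B3, with $\eta=0$ and $B$ an absolute constant. The errors in this construction have bounded Fisher information but are not identically distributed.*

**Remark 3** In Lian et al. (2015), skewness changes the limiting law of the variance parameters but leaves the oracle property for the mean intact. Theorems 3.2 and 3.4 show that, when the range of the variances is unrestricted, skewness can also limit how rich a variance model one can afford for estimating the mean.

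## 4 Examples

### 4.1 Partially Linear Single-Index Variance Functions

Let $m_v$ in (2) be piecewise polynomial, with degree at most $r$ and at most $k$ free knots. The set of positive finite weight vectors from this model is closed under scaling. The condition $w_i>t$ is a Boolean combination of $O(k+1)$ polynomial inequalities, of degree at most $r+1$, in at most $2p+(k+1)(r+2)$ parameters.

A class defined by $s$ such inequalities of degree $d$ in $P$ parameters has Vapnik–Chervonenkis dimension at most $2P\log_2(8eds)$ (Goldberg and Jerrum, 1995). Hence we may take
$$V=\min\{n,\ C_r(p+k)\log(k+2)\}.\tag{5}$$

**Corollary 4.1** *Fix $k\ge2$, $r\ge1$ and $B\ge3$, and let $4\le p\le n$ and $4/n\le h<1$. Consider (1)–(2) with such a link, errors satisfying A1–A2, and leverages at most $h$. The condition*
$$ph\log\log(16n/p)\to0$$
*is sufficient for the oracle property to be attainable uniformly over designs and parameters. It is necessary already for $q=1$. When $g=\exp$, both statements remain true if an unknown function with total variation at most a fixed constant may be added to $m_v$.*

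*Proof.* The first two statements follow from (5) and Theorems 3.2 and 3.3. For the last, a function of bounded variation can be approximated at the $n$ index values, within $O(1/k')$, by a step function with $k'$ jumps. Let $k'\to\infty$ so slowly that $Vh\ell_V\to0$ with $k+k'$ knots. Then $\eta\to0$, and Theorem 3.2 applies. ∎

### 4.2 Two Designs

Take $x_i=i/n$, a straight-line mean and $\sigma_i^2=x_i$, as for a count-like response near zero concentration. The oracle estimates the intercept at rate $(n\log n)^{-1/2}$, and its largest leverage is of order $1/\log n$. A condition of the form $h\log n\to0$ would exclude this design. Under A1–A2, Theorem 3.2 covers it for every correct variance model of bounded pseudo-dimension.

On the same points, take a constant mean and $\sigma_i=\exp(\zeta x_i)$ with $\zeta\ge1$. The leverages are $O(\zeta/n)$. Theorem 3.2 therefore allows a variance ratio of $\exp\{o(n/\log\log n)\}$.

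## 5 Discussion and Extensions

Under A1–A2, one condition on dimension and leverage replaces the usual assumptions on the design and on the range of the variances. Its necessity is a worst-case statement, and particular designs can need less.

Our mean is linear in a fixed number of parameters. This includes a partially linear spline mean with a given index and basis, but not the unknown mean index and link of Lian et al. (2015). For skewed errors, a logarithmic gap remains in Theorem 3.4, and we have not shown that the cubic threshold persists when the errors are identically distributed. We also do not know whether a practical algorithm attains the same thresholds.

## Appendix

### A.1 Assumptions

Assumptions A:

- **A1** The $\epsilon_i$ are independent, with $E\epsilon_i=0$, $E\epsilon_i^2=1$, $E\epsilon_i^4\le B$ and densities $f_i\le B$.
- **A2** Each $f_i$ is symmetric and absolutely continuous, with $\int f_i'^2/f_i\le B$.

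Assumptions B:

- **B1** The known set $\mathcal W\subset(0,\infty)^n$ is closed under positive scaling and has pseudo-dimension at most $V$, where $1\le V\le n$.
- **B2** Some $w^*\in\mathcal W$ satisfies $\max_i|w_i^*\sigma_i^2-1|\le\eta\le1/2$.
- **B3** $\max_ih_i\le h<1$, where $h$ is known.

### A.2 Preliminary Lemmas

Constants $C$ depend only on $q$ and $B$. Write $\ell=\ell_V$ and $d_i=d_i(\delta)=z_i^T\delta/\sigma_i$. The symbol $\circ$ denotes the coordinatewise product, and $[x]_t$ is $x$ truncated to $[-t,t]$. Put
$$\tau_0=(4B+1)^{-2},\qquad M_0=\tau_0^{-24},\qquad M_{j+1}=M_j^2 .$$
Let $J$ be the first index with $M_J\ge(n/V)^8$. Then $J\le C\ell$ and $\sum_j1/\log M_j\le C$.

Adapting a term of Pollard (1990), call $\mathcal F\subset\mathbb R^n$ *manageable with envelope $F$* if $|c_i|\le F_i$ for all $c\in\mathcal F$ and the following holds. For every $\alpha\in[0,\infty)^n$ and $0<\gamma\le1$, the set $\alpha\circ\mathcal F$ has a Euclidean net of radius $\gamma|\alpha\circ F|$ consisting of at most $(2/\gamma)^{CV}$ of its points. We use three standard facts, each a bounded number of times.

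- A family of pseudo-dimension at most $CV$ is manageable with any envelope (van der Vaart and Wellner, 1996, Theorem 2.6.7).
- Such a bound on the pseudo-dimension survives monotone transformations, multiplication by a fixed vector, and minima or maxima of two families (their Lemma 2.6.18, with Sauer's lemma).
- By combining nets, products of manageable families are manageable with the product envelope. Truncation keeps the envelope. A Lipschitz function of two families with constant envelopes is manageable with a constant envelope.

We adjoin the zero vector to each family, so that the suprema below are nonnegative.

**Lemma A.1** *Let $\mathcal F$ be manageable with envelope $F$.*

*(a) If the $X_i$ are independent with mean zero and variance at most $B$, then $E\sup_{c\in\mathcal F}|\sum_ic_iX_i|\le CV^{1/2}|F|$.*

*(b) For $\lambda>0$,*
$$E\sup_{c\in\mathcal F}\sum_i\{c_i\epsilon_i-\lambda c_i^2(1+\epsilon_i^2)\}\le C\lambda^{-1}V\log(2+\lambda^2|F|^2/V).$$

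*Proof.* Part (a) is symmetrization followed by Dudley's entropy bound. Part (b) uses the offset argument of Liang et al. (2015). Let $\epsilon'$ be an independent copy of $\epsilon$, let $\alpha_i=|\epsilon_i-\epsilon_i'|$, and let $s$ be a vector of independent random signs. Since $\alpha_i^2\le2(\epsilon_i^2+\epsilon_i'^2)$, Jensen's inequality bounds the left side by $E\sup_{v\in\alpha\circ\mathcal F}(s^Tv-\lambda|v|^2/2)$.

Condition on $\alpha$, put $\gamma=V^{1/2}/\lambda$, and let $v'$ be the point nearest to $v$ in a smallest net of radius $\gamma$. Then
$$s^Tv-\lambda|v|^2/2\le(s^Tv'-\lambda|v'|^2/4)+s^T(v-v')+\lambda\gamma^2/2 .$$
Each of the three terms has expected supremum at most $C\lambda^{-1}V\log(2+|\alpha\circ F|^2/\gamma^2)$. For the first, use $E\exp\{(\lambda/2)(s^Tv'-\lambda|v'|^2/4)\}\le1$. For the second, use Dudley's bound. Finally, apply Jensen's inequality with $E|\alpha\circ F|^2=2|F|^2$. ∎

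The next lemma contains the cancellation described in Remark 1. Let $\mathcal D$ be the set of vectors $d(\delta)$ with $\max_i|d_i|\le1$.

**Lemma A.2** *Let $0<\tau\le\tau_0$ and $\chi_i(d)=1\{|\epsilon_i+d_i|\le\tau\}$. Let $\mathcal F\subset[0,1]^n$ be manageable with $\sum_iF_i\le VR$, where $R\ge2$. Then*
$$E\sup_{m\in\mathcal F,\,d\in\mathcal D}\sum_im_i\{2\chi_i(d)-1\}\le CV\Big\{1+\frac{\log R}{\log(1/\tau)}\Big\}.$$
*If also $\tau\le(V/n)^2$, then $E\sup_{d\in\mathcal D}\sum_i\chi_i(d)\le CV$.*

*Proof.* Take $\gamma=1/R$ and $\alpha_i=F_i^{-1/2}$, ignoring coordinates with $F_i=0$. By the Cauchy–Schwarz inequality, $\mathcal F$ has a net of at most $R^{CV}$ points $m'$ with $\sum_i|m_i-m_i'|\le V$. Passing to this net costs at most $V$.

The set $\mathcal D$ is the unit ball of a $q$-dimensional normed space, so it has a $\tau$-net in the maximum norm with at most $(3/\tau)^q$ points. Pass to this net too, enlarging the threshold in $\chi_i$ to $2\tau$.

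With $\lambda=\frac12\log(1/\tau)$, we have $Ee^{\lambda(2\chi_i-1)}\le(4B+1)\tau^{1/2}\le1$. By concavity, $Ee^{\lambda m_i(2\chi_i-1)}\le1$ for $m_i\in[0,1]$. The expected maximum over the two nets is therefore at most $\lambda^{-1}\{CV\log R+q\log(3/\tau)\}$.

For the last statement, use the same net of $\mathcal D$ and $E\exp(\lambda\sum_i\chi_i)\le\exp(4Bn\tau^{1/2})\le e^{4BV}$. ∎

**Lemma A.3** *Let $\bar d_i=\sup\{\min(1,|d_i(\delta)|):D(\delta)<K\}$. Then $\sum_i\bar d_i^2\le qK$.*

*Proof.* We use a leverage-reducing reweighting of the kind in Cohen et al. (2015). Put $v_i=z_i/\sigma_i$ and $A=\lambda I_q+\sum_i\pi_iv_iv_i^T$, where $\lambda>0$. Choose $\pi\in(0,1]^n$ to maximize $\sum_i\log\pi_i-K\log\det A$, and set $s_i=K\pi_iv_i^TA^{-1}v_i$. The first-order conditions give $s_i\le1$, with equality if $\pi_i<1$. Also $\sum_is_i\le qK$.

Suppose that $D(\delta)+\lambda|\delta|^2<K$. If $\delta^TA\delta\ge K$, shrink $\delta$ to a multiple $\delta'$ with $\delta'^TA\delta'=K$. Then $\pi_id_i^2(\delta')\le s_i\le1$, which gives the contradiction
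$$K=\lambda|\delta'|^2+\sum_i\pi_id_i^2(\delta')\le\lambda|\delta|^2+D(\delta)<K.$$
Hence $\delta^TA\delta<K$. It follows that $\min\{1,d_i^2(\delta)\}\le s_i$, by the Cauchy–Schwarz inequality if $\pi_i=1$ and trivially otherwise. Any $n$ points with $D<K$, one for each $i$, satisfy our supposition when $\lambda$ is small. Summing and taking suprema proves the lemma. ∎

### A.3 Proof of Theorem 3.1

It suffices to treat rational $\beta$, because the law of the data is continuous in $\beta$ in total variation and $D$ is continuous. We may also assume that $K/(V\ell)$ exceeds a large constant. Letting $w\to0$ in (3) shows that $T\ge0$.

*Step 1.* We show that
$$E\sup_{D(\delta)<K}T(\beta,\beta+\delta)\le C\{V\ell+(VK)^{1/2}\}.\tag{A.1}$$
Put $\omega_i=\min\{w_i\sigma_i^2,(2d_i)^{-2}\}$ and $c_i=\omega_id_i$. The family of vectors $\omega$ has pseudo-dimension at most $CV$. Dropping the index $i$, a term of (3) equals
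$$\phi=c\epsilon-\tfrac12\omega d^2-\tfrac12c^2\omega^{1/2}|\epsilon|^3 .$$
Maximizing this quadratic in $d$ with $\omega$ fixed gives
$$\phi\le\frac{\omega\epsilon^2}{2\{1+(\omega\epsilon^2)^{3/2}\}}\le\tfrac12\min\{1,(\omega\epsilon^2)^{-1/2}\}.\tag{A.2}$$
We divide the terms according to the size of $\omega$.

For $\omega\le M_0$, use $\phi\le c\epsilon$. Write $c\,1\{\omega\le M_0\}=[d]_1s^2/v$, where $s=\omega^{1/2}1\{\omega\le M_0\}$ and $v=1/\max(1,|d|)$. We have $0\le s\le M_0^{1/2}v$, and $s^2/v$ is Lipschitz on this cone. These vectors are thus manageable with envelope $C\bar d$. Lemmas A.1(a) and A.3 give
$$E\sup\Big|\sum_{\omega_i\le M_0}c_i\epsilon_i\Big|\le C(VK)^{1/2}.\tag{A.3}$$

Next let $M<\omega\le M^2$, where $M=M_j$ and $j<J$. Put
$$\lambda=M^{1/4},\quad c'=[c]_{\lambda^{-1/2}},\quad m=\lambda c'^2,\quad\chi=1\{|\epsilon|\le M^{-1/24}\}.$$
We claim that
$$\phi\le c'\epsilon-\lambda c'^2(1+\epsilon^2)+4m(2\chi-1).\tag{A.4}$$
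There are three cases.

- If $\chi=0$, then $\frac12\omega^{1/2}|\epsilon|^3\ge\frac14M^{1/8}\lambda(1+\epsilon^2)\ge10\lambda(1+\epsilon^2)$. Also $|(c-c')\epsilon|\le\lambda c^2(1+\epsilon^2)$, and (A.4) follows.
- If $\chi=1$ and $c'=c$, the right side is at least $c\epsilon$.
- If $\chi=1$ and $c'\ne c$, then $m=1$ and the right side is at least 1, so (A.2) applies.

On this range $|d|<1$. Thus $c'$ and $m$, set to zero outside the range, are manageable with envelopes $M^2\bar d$ and $M^5\bar d^2$. By Lemmas A.1(b), A.2 and A.3, the expected supremum of the sum over this range is at most
$$CVM^{-1/4}\log(2MK/V)+CV\{1+\log(2K/V)/\log M\}.$$
The sum over $j<J$ is at most $CV\{\ell+\log(2K/V)\}$.

Finally, for $\omega>M_J$, (A.2) gives $\phi\le1\{|\epsilon|\le M_J^{-1/4}\}+M_J^{-1/4}$. The sum of these bounds has mean at most $CV$. This proves (A.1).

*Step 2.* We bound $T(\beta+\delta,\beta)$ from below when $K/2\le D(\delta)<K$. Take $w=\kappa w^*$ with $\kappa=\{256(qB+1)\}^{-2}$. Then $\omega\le3\kappa/2$ and
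$$\tfrac12\kappa\min(1,d^2)\le\omega d^2\le\min(1/4,d^2).$$
Since $\omega^{3/2}|\epsilon-d|^3\le4\omega^{3/2}|\epsilon|^3+1/2$, a term of (3) is at least $\omega d^2/4-c\epsilon-2\omega^{5/2}d^2|\epsilon|^3$. Hence
$$T(\beta+\delta,\beta)\ge\frac{\kappa K}{16}-\sum_ic_i\epsilon_i-4\kappa^{3/2}\sum_i\bar d_i^2|\epsilon_i|^3 .$$
The first sum is controlled by (A.3). For independent centered variables, $E|\sum X_i|^{4/3}\le2\sum E|X_i|^{4/3}$ (von Bahr and Esseen, 1965). The second sum therefore exceeds $(qB+1)K$ with probability at most $CK^{-1/3}$.

*Step 3.* By Markov's inequality, outside an event of probability $C(V\ell/K)^{1/3}$,
$$T(\beta,\beta+\delta)\le\frac{\kappa K}{128}\ \text{ if }D(\delta)<K,\qquad T(\beta+\delta,\beta)\ge\frac{\kappa K}{32}\ \text{ if }\frac K2\le D(\delta)<K.$$
Apply this with $2K,4K,\dots$ in place of $K$; the failure probabilities form a geometric series. We obtain $\Upsilon(\beta)\le\kappa K/64$, while $\Upsilon(b)\ge3\kappa K/64$ whenever $D(b-\beta)\ge K$. Since $\kappa K/32>1$, it follows that $D(\tilde\beta-\beta)<K$. ∎

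### A.4 Accuracy of the Weights

Let $u_i=\mathcal I^{-1/2}z_i/\sigma_i$, so that $\sum_iu_iu_i^T=I_q$ and $|u_i|^2=h_i$. For a given $b$, write
$$e_i=r_i(b)/\sigma_i=\epsilon_i+d_i,\qquad d_i=d_i(\beta-b),\qquad\hat\omega_i=\sigma_i^2\hat w_i(b),$$
and define
$$\Gamma_1(b)=\sum_ih_i|\hat\omega_i-1|,\qquad\Gamma_2^2(b)=\sum_ih_i(\hat\omega_i-1)^2e_i^2 .$$

**Lemma A.4** *Assume A1 and B1–B3. Let $K\ge V\ell$, and suppose that $\varepsilon_n=(Kh)^{1/4}+\eta\to0$. Uniformly over $\|b-\beta\|_{\mathcal I}^2\le K$,*
$$\Gamma_1(b)+\Gamma_2(b)=O_p(\varepsilon_n),\qquad\mathcal I^{-1/2}\hat H(b)\mathcal I^{-1/2}=I_q+o_p(1).$$

*Proof.* Put $\gamma=(Kh)^{1/2}$, so that $|d_i|\le\gamma$. For any pair $(w,H)$, write $\omega_i=\sigma_i^2w_i^H$ and $\bar H=\mathcal I^{-1/2}H\mathcal I^{-1/2}$. The family of vectors $\omega$ has pseudo-dimension at most $CV$.

For any manageable family $\{c\}$ with constant envelope, Lemma A.1(a) and $|e_i^2-\epsilon_i^2|\le2\gamma|\epsilon_i|+\gamma^2$ give
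$$\sup_{c,b}\Big|\sum_ih_ic_i(e_i^2-1)\Big|=O_p(\gamma).\tag{A.5}$$
The same holds with an entry of $u_iu_i^T$ in place of $h_i$.

For $w=w^*$ and $\bar H=tI_q$ with $t\ge1/2$, we have $w^H=w^*$. By (A.5) and the identity $2\omega-\omega^2=1-(\omega-1)^2$, this pair is feasible for some $t=1-O_p(\gamma+\eta^2)$.

Now take any feasible pair. Taking the trace in the standardized form of (4) gives
$$\operatorname{tr}\bar H\le\sum_ih_i(2\omega_i-\omega_i^2e_i^2).$$
Apply (A.5) to the terms with $\omega_i\le M_0$. This yields
$$\operatorname{tr}\bar H+\tfrac12\Lambda\le q+O_p(\gamma)+\tfrac12\sum_{\omega_i>M_0}h_i\omega_i(5-\omega_ie_i^2),\tag{A.6}$$
where
$$\Lambda=\sum_{\omega_i\le M_0}h_i(\omega_i-1)^2+\sum_{\omega_i>M_0}h_i(\omega_i+\omega_i^2e_i^2).$$

The definition of $w^H$ gives $h_i\omega_i\le L$, where $L=4h\max(1,\operatorname{tr}\bar H)$. For $M=M_j$ with $j<J$, the vectors
$$m_i=h_i\omega_i1\{M<\omega_i\le M^2\}/L$$
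lie in $[0,1]^n$. They are manageable with envelope $M^2h_i/(4h)$, since $4h/L$ is a scalar in $[0,1]$. If $\omega_i>M$, then $5-\omega_ie_i^2\le5(2\chi_i-1)$, where $\chi_i=1\{e_i^2\le10/M\}$.

Apply the first part of Lemma A.2 for each $j<J$, and the second part for $\omega_i>M_J$. Uniformly in $b$ and $(w,H)$, the last sum in (A.6) is at most
$$L\,O_p\big[V\ell+V\log\{2+1/(Vh)\}\big]=\max(1,\operatorname{tr}\bar H)\,O_p(\gamma).$$
Thus every feasible pair satisfies $\operatorname{tr}\bar H+\Lambda/2\le q+O_p(\gamma)$. In particular, the supremum of the determinant is finite with probability tending to one.

The selected pair has $\det\bar H\ge1-O_p(\gamma+\eta^2)$. Since $\operatorname{tr}\bar H\ge q(\det\bar H)^{1/q}$, it has $\Lambda=O_p(\varepsilon_n^2)$. Also $\operatorname{tr}\bar H-q-\log\det\bar H\to0$, so $\bar H\to I_q$. Finally, $\Gamma_1\le(q\Lambda)^{1/2}+\Lambda$, and (A.5) gives $\Gamma_2^2\le\Lambda+O_p(\gamma)$. ∎

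We record two further facts. First, $D(\delta)=\|\delta\|_{\mathcal I}^2$ when $\|\delta\|_{\mathcal I}^2\le1/h$, and $D$ is nondecreasing along rays. If $V\ell h\to0$, Theorem 3.1 therefore gives
$$\|\tilde\beta-\beta\|_{\mathcal I}^2=O_p(V\ell).\tag{A.7}$$
Second, put $W(b)=\sum_i(\hat\omega_i-1)u_ie_i$ and $Q=\sum_i\hat\omega_iu_iu_i^T$. The normal equations give
$$Q\,\mathcal I^{1/2}\{\hat\beta(b)-\hat\beta_{\rm or}\}=W(b)-(Q-I_q)\mathcal I^{1/2}(\hat\beta_{\rm or}-b).$$
The operator norm of $Q-I_q$ is at most $\Gamma_1(b)$. When $\Gamma_1(b)\le1/2$, it follows that
$$\|\hat\beta(b)-\hat\beta_{\rm or}\|_{\mathcal I}\le2|W(b)|+2\Gamma_1(b)\|b-\hat\beta_{\rm or}\|_{\mathcal I}.\tag{A.8}$$

### A.5 Proof of Theorem 3.2

*Step 1.* Let $Z(b)=|W(b)|/\Gamma_2(b)$, with $0/0=0$. Fix a deterministic $b$ with $\|b-\beta\|_{\mathcal I}\le\rho$. Given the $|e_i|$, the weights are fixed and the signs $s_i$ of the $e_i$ are independent. By symmetry, their conditional means are
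$$t_i=\frac{f_i(|e_i|-d_i)-f_i(|e_i|+d_i)}{f_i(|e_i|-d_i)+f_i(|e_i|+d_i)} .$$
Assumption A2 gives
$$Et_i^2\le\int\{f_i^{1/2}(x-d_i)-f_i^{1/2}(x+d_i)\}^2dx\le Bd_i^2 .$$
The $t_i$ are independent and bounded by 1, so $|t|^2$ has mean and variance at most $B\rho^2$.

Now $Z(b)=|\sum_ia_is_i|$, where the vectors $a_i$ depend only on the absolute residuals and $\sum_i|a_i|^2\le1$. Thus $Z(b)\le|\sum_ia_i(s_i-t_i)|+|t|$, and the first term has second moment at most 1. With $C_0=1+(2B)^{1/2}$, Chebyshev's inequality yields
$$\operatorname{pr}\{Z(b)>C_0\rho\}\le2/\rho^2.\tag{A.9}$$

*Step 2.* Use Lemma A.4 with $K=16\cdot4^{j_0}$. This is of order $(V\ell/h)^{1/2}$, so $Kh\to0$ and $K/(V\ell)\to\infty$. Fix $A\ge1$, and let $\mathcal E$ be the event on which

- $\|\hat\beta_{\rm or}-\beta\|_{\mathcal I}\le A$ and $\|\tilde\beta-\hat\beta_{\rm or}\|_{\mathcal I}\le2^{j_0}$;
- $\mathcal I/2\preceq\hat H\preceq2\mathcal I$;
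- $\Gamma_1(b)+\Gamma_2(b)\le\varepsilon_n^{1/2}$ whenever $\|b-\beta\|_{\mathcal I}^2\le K$.

By (A.7) and Lemma A.4, $\limsup\operatorname{pr}(\mathcal E^c)\le q/A^2$.

Let $\mathcal E_j=\mathcal E\cap\{\|\beta_j-\hat\beta_{\rm or}\|_{\mathcal I}\le2^j\}$. On this event $\|b_j-\hat\beta_{\rm or}\|_{\mathcal I}\le3\cdot2^j$, and so $\|b_j-\beta\|_{\mathcal I}^2\le K$ for large $n$. Moreover, given the data and the earlier draws, the density of $b_j$ is at most $C_A=\{2^{1/2}(3+A)\}^q$ times the uniform density on the deterministic set $\{b:\|b-\beta\|_{\mathcal I}\le(3+A)2^j\}$. For large $n$, Fubini's theorem and (A.9) give
$$\operatorname{pr}\{\mathcal E_j,\ Z(b_j)>C_0\varepsilon_n^{-1/4}2^j\}\le2C_A\varepsilon_n^{1/2}4^{-j}.$$
The sum of these probabilities over $j\ge0$ tends to zero. Outside these events, (A.8) shows that $\mathcal E_j$ implies
$$\|\beta_{j-1}-\hat\beta_{\rm or}\|_{\mathcal I}\le C\varepsilon_n^{1/4}2^j\le2^{j-1}.$$
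Induction from $\mathcal E_{j_0}=\mathcal E$ gives $\|\hat\beta_{\rm wls}-\hat\beta_{\rm or}\|_{\mathcal I}\le C\varepsilon_n^{1/4}$. Letting $A\to\infty$ proves the oracle property. The limiting laws follow from Lemma A.4 and Lyapunov's theorem, because $\sum_iE|u_i\epsilon_i|^4\le Bqh\to0$. ∎

### A.6 Proof of Theorem 3.3

*Step 1: one tree.* Let $A$ be a large absolute integer, and put $N_r=A^{10^r}$ and $S_r=N_r^{3/4}$. Consider a tree of depth $R$ in which each node at depth $r-1$ has $N_r$ children. It has at most $N_r^{10/9}$ nodes at depth $r$, and at most $N_R^2$ in all.

Choose a path from the root to a leaf uniformly at random. Every node other than the root carries an independent normal observation with mean $\beta$. Its standard deviation is 1 on the path, and $S_r$ at depth $r$ off the path. The information off the path is at most $a_1=\sum_{r\ge1}N_r^{-1/3}$.

Let $\beta=0$. Write $y_r$ for the observation on the path at depth $r$, and $s_r$ for its sign. Let $P^0$ be the law of the data when no path is planted. Given all the $s_r$, the law of the data is within total variation distance
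$$a_2=\sum_{r\ge1}(2S_r/N_r)^{1/2}$$
of $P^0$. To see this, plant the path one level at a time. Given its first $r-1$ nodes, planting the next multiplies the density by an average of $N_r$ independent likelihood ratios. Each is the ratio of a half-normal density to the $\operatorname{Normal}(0,S_r^2)$ density, so it has mean 1 and is at most $2S_r$. The average has variance at most $2S_r/N_r$, and the claim follows by summing over $r$.

Consequently $E\{E(s_r\mid Y)^2\}\le E|E(s_r\mid Y)|\le2a_2$. The variables $E(s_r\mid Y)$ are orthogonal, because reflecting all observations at depth $r$ changes the sign of the $r$th and preserves the others.

Let $\Psi=\sum_iY_i/\sigma_i^2$ be the score when the path is known. Since $E\{y_r-(2/\pi)^{1/2}s_r\}^2=1-2/\pi$,
$$[E\{E(\Psi\mid Y)^2\}]^{1/2}\le(2a_2R)^{1/2}+\{(1-2/\pi)R\}^{1/2}+a_1^{1/2}\le(R/2)^{1/2}$$
for large $A$. As $E\Psi^2\ge R$, we obtain $E\operatorname{var}(\Psi\mid Y)\ge R/2$.

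*Step 2: a forest.* Take
$$k=\min\{\lfloor(p-1)/3\rfloor,\lfloor n/(2N_1^2)\rfloor\}$$
independent trees, of the largest depth $R$ with $kN_R^2\le n/2$. For $n\ge n_0$ we have $k\ge cp$ and $R\ge c\ell_p$. Add $\lceil1/h\rceil$ observations with $z_i=\sigma_i=1$, and give the remaining observations $z_i=0$ and $\sigma_i=1$.

Then $1/h\le\mathcal I\le2kR+2/h$, and the leverages are at most $h$. At $\beta=0$, the variable $G=\mathcal I^{1/2}\hat\beta_{\rm or}$ is standard normal. By independence of the trees,
$$v:=E\operatorname{var}(G\mid Y)\ge\frac{kR/2}{2kR+2/h}\ge c\varrho .$$
For any estimator, put $\hat G=\mathcal I^{1/2}\hat\beta$. For $t\ge1$,
$$v\le E(G-[\hat G]_t)^2\le6/t^2+8t^2E\min\{1,(G-\hat G)^2\}.$$
Taking $t^2=12/v$ gives the first bound of the theorem.

Averaging over the paths produces a location family with Fisher information $(1-v)\mathcal I$. The van Trees inequality (Gill and Levit, 1995), with increasingly diffuse priors, bounds the maximal mean squared error below by the reciprocal of this information. This gives the second bound.

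*Step 3: embedding in model (2).* Fix a small $\kappa>0$. In each tree, assign to node $i$ a closed interval in $[-\kappa,\kappa]$, with center $\gamma_i$ and radius $\rho_i$. Choose disjoint intervals for siblings, and place the intervals of the children of $i$ within distance $\kappa\rho_i$ of $\gamma_i$. Label a path by the center $t$ of its leaf. The quadratic
$$Q_i(t)=(t-\gamma_i)^2/\rho_i^2-1$$
lies in $[-1,-1+\kappa^2]$ if $i$ is on the path, and is positive otherwise.

Reserve three coordinates of $\mathbb R^p$ for each tree. In that block, let $\theta$ be the multiple of $(1,t,t^2)$ of length $k^{-1/2}$. Its other coordinates are zero, and $\zeta$ is the last coordinate vector. For a node $i$, let $x_i$ contain the coefficients of $k^{1/2}\lambda_iQ_i$ in the block of its own tree. All its other coordinates, except the last, are zero. Observations outside the trees use only the last coordinate, chosen to make $\sigma_i=1$.

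For $g(v)=|v|^a$, take $\lambda_i$ so large that $x_i^T\theta\ge1$ whenever $i$ is off the path. At depth $r$, set $x_{ip}=1/(S_r^{1/a}-1)$ and $z_i=x_{ip}^a$. Then $\sigma_i/z_i$ equals 1 on the path and $S_r$ off it. Dividing $Y_i$ by $z_i$ gives exactly the experiment above.

For $g=\exp$, set $z_i=1$ and $\lambda_i=x_{ip}=\log S_r$. Then $\sigma_i=S_r$ off the path. On the path, $\sigma_i\ge1$ and $\sigma_i\to1$ as $\kappa\to0$, so the leverages remain at most $h$. Step 2 uses only $\mathcal I$, the fourth moment and mean conditional variance of $\hat\beta_{\rm or}$, and the Fisher information of the mixture. By dominated convergence, these are continuous in the finitely many variance vectors. Both bounds therefore hold, with a smaller absolute $c$, once $\kappa$ is small enough. ∎

For Remark 2, use one tree with $R$ of order $\log\log n$, and give every other observation $z_i=0$. The leverages are $O(1/R)$. The laws at $\beta=0$ and $\beta=1$, averaged over paths, are within total variation distance $2a_2+a_1^{1/2}<1/4$. Every estimator thus has an error of at least $1/2$ with probability at least $3/8$ for some parameter value, and then $D\ge R/4$. For $g=\exp$, take $\kappa$ small as before.

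### A.7 Proof of Theorem 3.4

*Part (a).* Apply Lemma A.4 with $K=V\log n$. By (A.7), $\|\tilde\beta-\beta\|_{\mathcal I}^2\le K$ with probability tending to one.

Let $A=15/\tau_0^2$. For real $c$ and $|d|\le1$, put $e=\epsilon+d$, $c'=[c]_1$ and $\chi=1\{|e|\le\tau_0\}$. Then
$$ce-Ac^2e^2\le c'\epsilon-c'^2(1+\epsilon^2)+d^2+8c'^2(2\chi-1).\tag{A.10}$$
Again there are three cases.

- If $\chi=0$, use $ce\le c'\epsilon+c'^2+d^2+c^2|e|$, together with $1+\epsilon^2\le3+2e^2$ and $12+|e|+2e^2\le Ae^2$.
- If $\chi=1$ and $c'=c$, use $|\epsilon|\le2$ and $ce\le c\epsilon+c^2+d^2$.
- If $\chi=1$ and $c'\ne c$, the left side is at most 1 and the right side is at least 1.

Take $c_i=\lambda(\omega_i-1)u_{il}$, where $l$ is a coordinate, $\lambda=\pm K^{1/2}/\varepsilon_n$, and $\omega$ ranges over the family in Lemma A.4. The vectors $c'$ and $c'\circ c'$ are manageable with envelope 1, and $\sum_id_i^2\le K$. Summing (A.10) and applying Lemmas A.1(b) and A.2 gives
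$$\sup_{\|b-\beta\|_{\mathcal I}^2\le K}\{\lambda W_l(b)-A\lambda^2\Gamma_2^2(b)\}\le O_p(K).$$
Hence $|W(b)|=O_p(\varepsilon_nK^{1/2})$ uniformly on this set. By (A.8),
$$\|\hat\beta(\tilde\beta)-\hat\beta_{\rm or}\|_{\mathcal I}=O_p(\varepsilon_nK^{1/2}),$$
which is the stated rate.

*Part (b).* Put $N=\lceil2/h\rceil$ and $k=\lfloor\min\{(V-1)/2,N^{1/3}\}\rfloor$. Then $k$ is of order $N^{1/3}$. Let $z_i=1$ for $i\le N$ and $z_i=0$ otherwise.

Let $\mathcal W$ consist of the positive vectors that are constant outside at most $k$ coordinates. Its pseudo-dimension is at most $2k+1$. Indeed, divide any $2k+2$ indices into pairs, and ask that in each pair only the index with the larger threshold exceed its threshold, breaking ties arbitrarily. This requires a departure from the constant in each of the $k+1$ pairs.

Define
$$\alpha=\frac k{6N},\qquad L_0=\alpha^{-1/4},\qquad\mu=\frac{\alpha L_0}{1-3\alpha},\qquad L_j=2L_{j-1}+3\mu,$$
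and let $\nu_j^\pm=\operatorname{Normal}(\pm L_j,L_j^2)$. Consider the finite measures
$$G_0=(1-4\alpha)\operatorname{Normal}(0,1)+\alpha\nu_0^+,\qquad G_j=2^{-j}\alpha(2\nu_{j-1}^-+\nu_j^+)\quad(j\ge1).$$
After normalization, every $G_j$ has mean $\mu$. Nevertheless their sum,
$$(1-4\alpha)\operatorname{Normal}(0,1)+\sum_{j\ge0}2^{-j}\alpha(\nu_j^++\nu_j^-),$$
is a probability law that is symmetric about zero.

The normalized $G_0$ has variance tending to 1, and its fourth moment is bounded because $\alpha L_0^4=1$. Every other $G_j$ is a mixture of two normal laws whose absolute means and standard deviations are all comparable with $L_j$. After standardization, all these laws therefore have uniformly bounded densities and fourth moments. Their Fisher informations are bounded by convexity.

Give each of the first $N$ observations, independently, type $j$ with probability $G_j(\mathbb R)$, and draw it from the normalized $G_j$. Let the remaining observations be centered normal with the variance of type 0. The number of nonzero types is binomial with mean $k/2$, so it is at most $k$ with probability tending to one.

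Given such types, the model holds with $\beta=\mu$ and $\eta=0$. Also $\mathcal I/N\to1$, and the leverages are at most $1/(N-k)\le h$. By Lyapunov's theorem, $N^{1/2}(\hat\beta_{\rm or}-\mu)\to\operatorname{Normal}(0,1)$, uniformly over these types.

Now $N^{1/2}\mu$ is of order $(k^3/N)^{1/4}$, which is bounded away from zero. An estimator with the uniform oracle property would thus have $\liminf\operatorname{pr}(\hat\beta>0)>1/2$. Reflecting every $G_j$ gives a construction with $\beta=-\mu$, under which $\liminf\operatorname{pr}(\hat\beta<0)>1/2$. The data have the same law in the two constructions, which is a contradiction. ∎
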